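# The Landing Field as a Gradient: from resonances to SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search direction of the Riemannian landing method combines a constrained gradient of the objective with an unconstrained gradient of the infeasibility. We ask whether it is the unconstrained gradient of a single function for some metric. We give a necessary and sufficient condition, with no nondegeneracy assumption on the KKT points: a Sylvester equation coupling the Riemannian Hessian with the normal gain must be solvable modulo the KKT equations. The condition holds whenever these two operators share no eigenvalue at a KKT point, and in particular for all large gains. The landing method is then exactly Riemannian gradient descent on an exact penalty function. The penalty and the metric are given by finite formulas, and they are smooth, analytic or rational when the data are.

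The exceptions are tied to Sequential Quadratic Programming (SQP): near a nondegenerate minimizer, a Newton landing field is a gradient if and only if it converges quadratically. As an application, we prove that landing with momentum converges near every local minimizer of an analytic problem, for all step sizes below the linear stability threshold. For orthogonality constraints, we determine the gains for which the PCA and Procrustes landing fields are gradients.

## 1. Introduction

Landing methods (Ablin and Peyré, 2022; Gao et al., 2022) solve the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^m,\quad 1\le m<n, \tag{P}$$

without retracting the iterates onto the feasible set $\mathcal M$. Goyens and Feppon (2026) gave them the general form

$$x_{k+1}=x_k+\alpha_kd(x_k),\qquad d(x)=-\operatorname{grad}^g_{\mathcal M_x}f(x)-\mathrm Dc(x)^{\dagger,g}H(x)c(x). \tag{1.1}$$

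Here $\mathcal M_x$ is the level set of $c$ through $x$, $g$ is a Riemannian metric, and $\mathrm Dc^{\dagger,g}$ is the $g$-pseudoinverse of the Jacobian. We call the symmetric positive definite matrix $H(x)$ the *gain*. This family contains the projected gradient flows and SQP.

Goyens and Feppon describe $g$ by three ingredients: a normal bundle, a tangent metric and a normal metric. They show that, for a suitable normal metric, the second term of $d$ is $-\nabla_g\psi$, where $\psi=\frac12\|c\|^2$. Thus $d$ is a sum of two gradients, one constrained and one unconstrained. This suggests a question.

> *Are there one function $\Phi$ and one metric $\tilde g$ such that $d=-\nabla_{\tilde g}\Phi$?*

The choice $\tilde g=g$ rarely works, since it forces the Lagrange multiplier estimate to be locally constant on $\mathcal M$ (Theorem 4.6). On the other hand, away from the zeros of $d$, every strict Lyapunov function is a potential for some metric. The difficulty therefore lies at the KKT points. In matrix optimization these are often degenerate and nonisolated, because of symmetry or overparameterization.

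### Contributions

**(i) A complete criterion.** Theorem 4.3 states that $d$ is a gradient if and only if some normal bundle is invariant under the Jacobian of $d$, modulo the KKT equations. This is a linear condition of Sylvester type. It can fail only at a *resonance*, where an eigenvalue of $H$ equals an eigenvalue of the Riemannian Hessian at a KKT point. No assumption is made on the set of KKT points, and the result holds on any compact set on which $\mathrm Dc$ has full rank. We also determine when the tangent metric can be kept (Theorem 4.6).

**(ii) Links with existing algorithms.** When the criterion holds, the iteration (1.1) is gradient descent on an exact penalty (Proposition 5.1). At a nondegenerate minimizer, the SQP normal space is the only one that gives a gradient for every gain (Proposition 5.2). For any problem and any gain, an explicit change of normal bundle turns $d$ into a gradient (Proposition 5.3). No fixed penalty formula in $x$, $f(x)$ and $\nabla f(x)$, such as Fletcher's, is a potential for all objectives (Proposition 5.4).

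**(iii) Algorithmic consequences.** Our potential contains second derivatives of $f$, so it serves for analysis rather than computation. We use it to prove local convergence of landing with momentum near arbitrary minimizers of analytic problems, with the sharp step size threshold (Theorem 6.1). On the Stiefel manifold, the original landing field for PCA is a gradient for every gain. For the Procrustes problem, the exceptional gains are the sums and differences of two distinct singular values.

### Contents

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 proves the criterion, and Section 5 relates it to penalty methods and SQP. Section 6 treats momentum and Section 7 treats orthogonality constraints.

## 2. Earlier work on merit functions and gradient structures

Flows of the form $\dot x=d(x)$ go back to Tanabe (1980) and Yamashita (1980); see Goyens and Feppon (2026, Section 2) for their history. Their discretizations are analyzed with merit functions. One choice is the nonsmooth penalty $f+\sigma\|c\|$ (Schechtman et al., 2023; Goyens and Feppon, 2026). Another is the augmented Lagrangian of Fletcher (1970), used by Ablin et al. (2024) and Vary et al. (2024). These analyses rest on descent inequalities, whereas we seek an identity.

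Some identities are known for related methods. The SQP step is asymptotically a Newton step for a differentiable exact penalty (Bertsekas, 1982). Yoshizawa et al. (2001) showed that several principal component flows, including Oja's, are gradient flows. The constraint dissolving methods of Xiao et al. (2024) are gradient methods by construction, but they evaluate $f$ at a corrected point.

For a large constant gain, the stable fibration of Fenichel (1974, 1977) splits the landing flow near $\mathcal M$ into a gradient flow on $\mathcal M$ and a linear contraction. That route gives only finite differentiability in general, and it does not cover small gains.

**General vector fields.** Bárta et al. (2012) proved that a vector field with a strict Lyapunov function is its gradient for a metric defined away from the equilibria. The closest result to ours is that of Brooks and Maas (2024). They characterize when a given vector field is the gradient of a given function for a smooth metric, assuming that the critical points are nondegenerate. Their method could be used to obtain the nondegenerate case below (Corollary 4.5). In Theorem 4.3 the potential is unknown and the equilibria are arbitrary. Example 4.2 shows that the Jacobian at the equilibria then no longer decides the question.

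## 3. Setting and notation

Fix a compact set $\mathcal X\subset\mathbb R^n$ on which $J:=\mathrm Dc$ has rank $m$. It may be a region $\{\|c\|\le r\}$ or a single point. We denote by $\mathcal O$ one of three rings of functions defined near $\mathcal X$:

- the $C^\infty$ functions;
- the real analytic functions;
- the quotients of polynomials whose denominator has no zero on $\mathcal X$.

Functions that agree near $\mathcal X$ are identified. Each ring is closed under differentiation, and under inversion of functions without zeros on $\mathcal X$.

We assume that $f$, $c$, $H$ and the matrix $G$ of $g$ have entries in $\mathcal O$. Unless stated otherwise, so do all other fields. The symbol $\nabla$ denotes the Euclidean gradient. We say that $d$ *is a gradient* if, near $\mathcal X$,

$$\nabla\Phi=-\tilde G d$$

for some $\Phi\in\mathcal O$ and some symmetric matrix field $\tilde G$ that is positive definite on $\mathcal X$.

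**Projectors and lifts.** Let $\mathrm T_x=\ker J(x)$, and set

$$R=G^{-1}J^\top(JG^{-1}J^\top)^{-1},\qquad P=I-RJ,\qquad K=PG^{-1}.$$

Then $R=\mathrm Dc^{\dagger,g}$, and $P$ is the $g$-orthogonal projector onto $\mathrm T_x$. The matrix $K$ is symmetric and depends only on the tangent metric. It satisfies $KJ^\top=0$ and $GK=P^\top$.

A *lift* is an $n\times m$ matrix field $\tilde R$ with $J\tilde R=I$. Choosing a lift amounts to choosing a normal bundle, namely its range. Every lift has the form $\tilde R=R-E$ with $JE=0$. The associated oblique projector $\tilde P=I-\tilde RJ$ satisfies $P\tilde P=\tilde P$, $\tilde PP=P$ and $\tilde PR=E$.

**The landing field.** We write

$$v=K\nabla f,\qquad \lambda=R^\top\nabla f,\qquad W=\nabla^2f-\sum_{a=1}^m\lambda_a\nabla^2c_a,\qquad V=-d=v+RHc.$$

Thus $v=\operatorname{grad}^g_{\mathcal M_x}f$, and $W$ is the Hessian of the Lagrangian. We split $KW=A+BJ$, where

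$$A=KWP,\qquad B=KWR.$$

At a KKT point, $A$ vanishes on the range of $R$, and its restriction to $\mathrm T_x$ is the Riemannian Hessian of $f|_{\mathcal M}$. The matrix $B$ couples the tangent and normal directions: $g(\xi,Bw)=\xi^\top WRw$ for $\xi\in\mathrm T_x$.

**Congruences.** Let $\mathcal C\subset\mathcal O$ be the ideal generated by the entries of $c$. Let $\mathcal I$ be the ideal generated by the entries of $v$ and $c$. Since

$$v=PV,\qquad c=H^{-1}JV, \tag{3.1}$$

$\mathcal I$ is also generated by the entries of $V$, and the zeros of $V$ are the KKT points. Concretely, the elements of $\mathcal I$ are the sums $\sum a_iV_i$, and those of $\mathcal I^2$ are the sums $\sum a_{ij}V_iV_j$, with coefficients in $\mathcal O$. The sign $\equiv$ means entrywise equality modulo $\mathcal I$, unless another ideal is named.

**Lemma 3.1.** *We have*

$$\mathrm DV\equiv KW+RHJ,\qquad J\,\mathrm DV\equiv HJ. \tag{3.2}$$

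*For any lift $\tilde R$, the multiplier $\ell=\tilde R^\top\nabla f$ satisfies*

$$\nabla f-J^\top\ell=\tilde P^\top Gv,\qquad \ell\equiv\lambda,\qquad \mathrm D\ell\equiv\tilde R^\top W. \tag{3.3}$$

*Proof.* Let $u=\nabla f-J^\top\lambda=Gv$. Then $u\equiv0$ and $v=Ku$, so $\mathrm Dv\equiv K(W-J^\top\mathrm D\lambda)=KW$. Also $\mathrm D(RHc)\equiv RHJ$. Since $JK=0$, this gives (3.2).

Next, $\tilde u:=\nabla f-J^\top\ell=\tilde P^\top\nabla f=\tilde P^\top u$, and $\ell-\lambda=\tilde R^\top u\equiv0$. Differentiating $\tilde R^\top\tilde u=0$ gives $0\equiv\tilde R^\top\mathrm D\tilde u\equiv\tilde R^\top W-\mathrm D\ell$. ∎

## 4. Gradient structures and invariant normal bundles

We first show that it suffices to solve $\nabla\Phi=\tilde GV$ modulo $\mathcal I^2$, subject to a positivity condition. We then solve this reduced equation by a metric built from a normal bundle. The last two subsections study resonances and the role of the tangent metric.

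### 4.1. Correcting an approximate metric

The first lemma uses the symmetrization familiar from the Christoffel symbols. Brooks and Maas (2024) solve related tensor equations for the successive Taylor coefficients of a metric. Here the formula is applied only once.

**Lemma 4.1.** *Let $e$ be a vector field with entries in $\mathcal I^2$. Write $\xi^\top e=\mathcal T(\xi,V,V)$, where $\mathcal T$ is a trilinear form with coefficients in $\mathcal O$, symmetric in its last two arguments. Define $\Delta$ by*

$$\xi^\top\Delta\zeta=\mathcal T(\xi,\zeta,V)+\mathcal T(\zeta,\xi,V)-\mathcal T(V,\xi,\zeta). \tag{4.1}$$

*Then $\Delta$ is symmetric, $\Delta\equiv0$, and $\Delta V=e$.*

*Proof.* The first two properties are visible in (4.1). For $\zeta=V$, the last two terms cancel. ∎

The second lemma is a uniform version of a classical result of Finsler (1937).

**Lemma 4.2.** *Let $M_0$ and $M_1$ be continuous symmetric matrix fields on $\mathcal X$. Suppose that, at every point, $M_1\succeq0$ and $M_0$ is positive definite on $\ker M_1$. Then $M_0+\sigma M_1\succ0$ on $\mathcal X$ for all large $\sigma$.*

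*Proof.* Otherwise there are $\sigma_j\to\infty$, points $x_j$ and unit vectors $\zeta_j$ with $\zeta_j^\top(M_0+\sigma_jM_1)(x_j)\zeta_j\le0$. A limit point $(x,\zeta)$ satisfies $M_1(x)\zeta=0$ and $\zeta^\top M_0(x)\zeta\le0$, a contradiction. ∎

### 4.2. The criterion

To a lift $\tilde R$ we associate the function

$$\Phi_0=f-\nabla f^\top\tilde Rc+\tfrac12(\tilde Rc)^\top W(\tilde Rc).$$

This is the quadratic model of SQP, evaluated at the normal step $-\tilde Rc$.

**Theorem 4.3.** *The following statements are equivalent.*

1. *The landing field $d$ is a gradient.*
2. *There is a lift $\tilde R$ such that $\mathrm DV\,\tilde R\equiv\tilde RH$.*
3. *There is a matrix field $E$ such that $JE=0$ and*
$$AE-EH\equiv B. \tag{4.2}$$

*In that case, let $\tilde R=R-E$. There is a symmetric $\Delta\equiv0$ such that, for all large $\sigma$, one may take*

$$\Phi=\Phi_0+\sigma\psi,\qquad \tilde G=\tilde P^\top G\tilde P+\Delta+\sigma\big(J^\top H^{-1}J+\|V\|^2I-VV^\top\big). \tag{4.3}$$

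*Proof.* For $\tilde R=R-E$ we have $E=PE$, so (3.2) gives

$$\mathrm DV\,\tilde R-\tilde RH\equiv B-AE+EH.$$

Hence statements 2 and 3 are equivalent.

*Statement 1 implies statement 2.* Differentiating $\nabla\Phi=\tilde GV$ gives $\nabla^2\Phi\equiv\tilde G\,\mathrm DV$. As Hessians are symmetric, $\mathrm DV\,\tilde G^{-1}\equiv\tilde G^{-1}\mathrm DV^\top$. By (3.2),

$$\mathrm DV\,\tilde G^{-1}J^\top\equiv\tilde G^{-1}J^\top H.$$

Multiplying on the left by $J$ shows that $\Gamma=J\tilde G^{-1}J^\top$ satisfies $H\Gamma\equiv\Gamma H$. The $\tilde g$-pseudoinverse $\tilde R=\tilde G^{-1}J^\top\Gamma^{-1}$ therefore satisfies statement 2.

*Statement 3 implies statement 1.* For any lift, $\Phi_0=f-\ell^\top c+\frac12c^\top\tilde R^\top W\tilde Rc$. Hence (3.3) gives

$$\nabla\Phi_0\equiv\tilde P^\top Gv+\big(J^\top\tilde R^\top W\tilde R-\mathrm D\ell^\top\big)c\pmod{\mathcal C^2}. \tag{4.4}$$

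Equation (4.2) says that $KW\tilde R\equiv-EH$. Using (3.3) and $\tilde P^\top GK=\tilde P^\top$, we find

$$J^\top\tilde R^\top W\tilde R-\mathrm D\ell^\top\equiv-\tilde P^\top W\tilde R=-\tilde P^\top GKW\tilde R\equiv\tilde P^\top GEH.$$

Since $\tilde PV=v+EHc$, the error

$$e=\nabla\Phi_0-\tilde P^\top G\tilde PV \tag{4.5}$$

has entries in $\mathcal I^2$. Let $\Delta$ be given by Lemma 4.1, and set

$$M_0=\tilde P^\top G\tilde P+\Delta,\qquad M_1=J^\top H^{-1}J+\|V\|^2I-VV^\top\succeq0.$$

Then $M_0V=\nabla\Phi_0$ and $M_1V=J^\top c=\nabla\psi$. Thus $\tilde GV=\nabla\Phi$ for every $\sigma$.

It remains to check the hypothesis of Lemma 4.2. There are three cases.

- If $V(x)=0$, then $\ker M_1=\mathrm T_x$ and $\Delta(x)=0$. So $M_0$ agrees with $g$ on this kernel.
- If $c(x)\ne0$, then $JV\ne0$. So $\ker M_1=\mathrm T_x\cap\mathbb RV=\{0\}$.
- If $c(x)=0$ and $V(x)\neq0$, then $V=v$ and $\ker M_1=\mathbb Rv$. Since $\Phi_0-f\in\mathcal C$ and $Jv=0$, we have $v^\top M_0v=\mathrm D\Phi_0[v]=\mathrm Df[v]=g(v,v)>0$.

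Therefore $\tilde G\succ0$ on $\mathcal X$ for large $\sigma$. ∎

At a KKT point, (4.3) reduces to

$$\tilde G=\tilde P^\top G\tilde P+\sigma J^\top H^{-1}J. \tag{4.6}$$

Up to the factor $\sigma$, this is the metric of Goyens and Feppon (2026, Section 4.2), with the normal bundle replaced by the invariant one.

*Remark 4.1.* The proof still applies if an element of $\mathcal I^2\mathcal C$ is added to $\Phi_0$. Such a function belongs to $\mathcal C$, and its gradient has entries in $\mathcal I^2$.

### 4.3. Resonances

A KKT point is *resonant* if the Riemannian Hessian and $H$ have a common eigenvalue there.

**Corollary 4.4.** *If no KKT point in $\mathcal X$ is resonant, then $d$ is a gradient. In particular, for every $f$, $g$ and $H_0\succ0$, the field with gain $H=hH_0$ is a gradient for all large $h$.*

*Proof.* Consider the operator $\mathcal S(Y)=AY-YH$ on $\mathbb R^{n\times m}$. At a KKT point, the eigenvalues of $A$ are those of the Riemannian Hessian together with $0$. Hence $\mathcal S$ is invertible there, and $\mathcal S\mathcal S^*+\|V\|^2\mathrm{Id}$ is invertible on all of $\mathcal X$. The field

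$$E_0=\mathcal S^*\big(\mathcal S\mathcal S^*+\|V\|^2\mathrm{Id}\big)^{-1}B$$

satisfies $\mathcal S(E_0)\equiv B$. Since $AP=PA$ and $PB=B$, the field $E=PE_0$ solves (4.2). The last claim follows because $A$ is bounded on $\mathcal X$. ∎

At a KKT point $x^*$, let $(\xi_i)$ be a $g$-orthonormal eigenbasis of the Riemannian Hessian, with eigenvalues $a_i$. Let $(w_j)$ be an orthonormal eigenbasis of $H$, with eigenvalues $h_j$. Evaluated at $x^*$, equation (4.2) reads

$$(a_i-h_j)\,g(\xi_i,Ew_j)=\xi_i^\top WRw_j. \tag{4.7}$$

We say that $x^*$ has a *coupled resonance* if the right-hand side is nonzero for some pair with $a_i=h_j$.

**Corollary 4.5.** *Let $\mathcal O$ be the smooth class.*

1. *Near a point with a coupled resonance, $d$ is not the gradient of any $C^1$ function for any continuous metric.*
2. *Suppose the Riemannian Hessian is invertible at all KKT points in $\mathcal X$. Then $d$ is a gradient if and only if none of them has a coupled resonance.*

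*Proof.* Suppose $\nabla\Phi=\tilde GV$ with $\tilde G$ continuous. Then $\nabla\Phi$ is differentiable at $x^*$, with derivative $\tilde G(x^*)\mathrm DV(x^*)$. This matrix is a second Fréchet derivative, so it is symmetric. The argument of Theorem 4.3, applied at the single point $x^*$, then solves (4.7). This proves the first claim.

In the second claim, $\mathrm DV$ is invertible at the KKT points, by (3.2). These points are thus finite in number, and the entries of $V$ are local coordinates around each. By Hadamard's lemma and a partition of unity, $\mathcal I$ consists of all functions that vanish at them. It suffices to take $E=PE_0$, where $E_0$ interpolates solutions of (4.7). ∎

Degenerate KKT points bring two further effects: whole intervals of gains can be exceptional, and the obstruction can occur at arbitrarily high order.

**Example 4.1.** In Euclidean $\mathbb R^3$, let $c=\frac12(\|x\|^2-1)$, $H=h$ and $f=\frac12(2+x_1)x_3^2+x_3c$. The minimizers form the equator. There, $Ae_3=(2+x_1)e_3$ and $B=e_3$. Hence $d$ is not a gradient near the equator for any $h\in[1,3]$.

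**Example 4.2.** In Euclidean $\mathbb R^3$ with coordinates $(y,z,w)$, let $c=w$, $H=1$ and $\mathcal X=\{0\}$. For an even integer $k\ge2$, let

$$f=\frac{y^2}2+\frac{z^{k+2}}{k+2}+yz^kw,\qquad\text{so that}\qquad V=(y+z^kw,\ z^{k+1}+kyz^{k-1}w,\ w).$$

The origin is the only KKT point, and it is a strict minimizer. Here $\mathcal I$ is generated by $y$, $w$ and $z^{k+1}$. The first row of (4.2) reads $0\equiv z^k$, which is false. So $d$ is not a gradient. Yet $V$ agrees up to order $k$ at the origin with the Euclidean gradient field $(y,z^{k+1},w)$.

### 4.4. Keeping the tangent metric

Away from the KKT points, the metric (4.3) may differ from $g$ in all three ingredients. Keeping the tangent metric replaces the algebraic condition (4.2) by a differential equation.

**Theorem 4.6.** *Let $\mathcal O$ be the smooth class and suppose $\mathcal M\subset\mathcal X$. The field $d$ is a gradient for a metric $\tilde g$ that agrees with $g$ on every space $\mathrm T_x$ if and only if*

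$$\mathrm D\mu[v]=H(\mu-\lambda)\quad\text{on }\mathcal M \tag{4.8}$$

*has a smooth solution $\mu:\mathcal M\to\mathbb R^m$. If $\tilde g$ also has the same normal spaces as $g$, then $\lambda$ is locally constant on $\mathcal M$.*

*Proof.* Suppose that $\tilde g$ and $\Phi$ exist. For a vector field $\xi$ with $J\xi=0$,

$$\mathrm D(\Phi-f)[\xi]=\tilde g(V,\xi)-g(v,\xi)=\tilde g(RHc,\xi).$$

Thus $f-\Phi$ is locally constant on $\mathcal M$. Near $\mathcal M$, it equals a locally constant function plus $\mu^\top c$, for some smooth $\mu$. The identity above becomes $c^\top(\mathrm D\mu[\xi]+HR^\top\tilde G\xi)=0$. Differentiating it at points of $\mathcal M$, where $J$ is onto, gives

$$\mathrm D\mu[\xi]=-HR^\top\tilde G\xi\quad\text{on }\mathcal M.$$

On $\mathcal M$ we have $\tilde Gv=\nabla\Phi=\nabla f-J^\top\mu$, so the choice $\xi=v$ gives (4.8). If the normal spaces agree, then $R^\top\tilde G\xi=0$. In that case $\mu$ is locally constant on $\mathcal M$, and $\mu=\lambda$ there by (4.8).

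Conversely, extend a solution $\mu$ smoothly to $\mathbb R^n$. Set $E=-K\,\mathrm D\mu^\top H^{-1}$ and $\tilde R=R-E$. The multiplier $\ell=\lambda+H^{-1}\mathrm D\mu[v]$ equals $\mu$ on $\mathcal M$. Hence $\mu-\ell$ and $(\mathrm D\mu-\mathrm D\ell)\tilde P$ have entries in $\mathcal C$. Since $\tilde P^\top GEH=-\tilde P^\top\mathrm D\mu^\top$, equations (4.4) and (4.5) give

$$e\equiv\tilde P^\top(\mathrm D\mu-\mathrm D\ell)^\top c+J^\top\tilde R^\top(W\tilde R-\mathrm D\ell^\top)c\pmod{\mathcal C^2}.$$

Therefore $e=J^\top Yc+e'$, where $Y\equiv0$ by (3.3) and $e'$ has entries in $\mathcal C^2$.

By (3.1), the form $\mathcal T$ of Lemma 4.1 can be chosen as a sum of terms in which two of the three arguments enter through $J$. It then vanishes whenever two arguments are tangent, so $\Delta$ vanishes on $\mathrm T_x\times\mathrm T_x$. The matrix

$$\tilde G=\tilde P^\top G\tilde P+\Delta+\sigma J^\top H^{-1}J$$

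agrees with $g$ on $\mathrm T_x$ and satisfies $\tilde GV=\nabla(\Phi_0+\sigma\psi)$. It is positive definite for large $\sigma$ by Lemma 4.2. ∎

**Example 4.3.** In Euclidean $\mathbb R^2$, let $f=-x_1$, $c=\frac12(\|x\|^2-1)$ and $H=h$. Here $W=-\lambda I$ and $B=0$, so $d$ is a gradient near the circle for every $h>0$. However, the tangent metric can never be kept.

To see this, use the coordinate $s=\tan(\theta/2)$ on the circle and write $\mu=1-2u$. Equation (4.8) becomes $su'=h\big(u-(1+s^2)^{-1}\big)$. Its only bounded solution is

$$u(s)=U(s^2),\qquad U(t)=h\int_1^\infty\frac{\tau^{-h-1}}{1+t\tau^2}\,d\tau .$$

A smooth even function is a smooth function of $s^2$ (Whitney, 1943). But monotone convergence gives $|U^{(k)}(t)|\to\infty$ as $t\downarrow0$ when $2k\ge h$. So $u$ is not smooth.

## 5. Links with existing algorithms

### 5.1. Landing is gradient descent on an exact penalty

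**Proposition 5.1.** *Suppose (4.2) is solvable, and let $\Phi$ and $\tilde G$ be given by (4.3). For any step sizes, the iteration (1.1) reads*

$$x_{k+1}=x_k-\alpha_k\nabla_{\tilde g}\Phi(x_k)\qquad\text{whenever }x_k\in\mathcal X.$$

*Moreover, $\Phi=f$ on $\mathcal M$. In $\mathcal X$, the critical points of $\Phi$ are the KKT points, and its local minimizers are those of (P).*

*Proof.* Only the last assertion needs an argument. A local minimizer of $\Phi$ is critical, hence feasible, hence a local minimizer of (P).

Conversely, let $x^*$ be a local minimizer of (P). On $\mathcal M$ we have $\nabla\Phi=\tilde P^\top\nabla f$, so $\tilde R^\top\nabla\Phi=0$. At $x^*$, equation (4.6) gives

$$\tilde R^\top\nabla^2\Phi\,\tilde R=\tilde R^\top\tilde G\tilde RH=\sigma I.$$

The points near $x^*$ can be written as $y+\tilde R(y)w$, with $y\in\mathcal M$ near $x^*$ and $w$ small. Taylor's formula gives $\Phi(y+\tilde R(y)w)\ge f(y)+\frac\sigma4\|w\|^2\ge\Phi(x^*)$. ∎

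### 5.2. The SQP normal space

SQP is the case $H=I$ of (1.1), with the tangent metric given by the Hessian approximation (Goyens and Feppon, 2026, Section 5.2). By Corollary 4.4, its search direction is a gradient whenever $1$ is not an eigenvalue of the preconditioned reduced Hessian at a KKT point. With the exact reduced Hessian, every eigenvalue equals $1$, and the answer depends on the normal space.

**Proposition 5.2.** *Let $\mathcal O$ be the smooth class and $\mathcal X=\{x^*\}$, where $x^*$ is a KKT point with positive definite Riemannian Hessian. Consider the condition*

$$\operatorname{Range}R(x^*)=\big(W(x^*)\mathrm T_{x^*}\big)^\perp. \tag{5.1}$$

1. *The field $d$ is a gradient for every gain $H=hI$, $h>0$, if and only if (5.1) holds. It is then a gradient for every $H$.*
2. *Suppose that, at $x^*$, we have $H=I$ and $g$ agrees with $W$ on $\mathrm T_{x^*}$. Then $d$ is a gradient if and only if (5.1) holds, and if and only if $x+d(x)-x^*=O(\|x-x^*\|^2)$.*

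*Proof.* Condition (5.1) means $B(x^*)=0$, which excludes coupled resonances. If $B(x^*)\ne0$, then $\xi_i^\top WR\ne0$ for some $i$, and the gain $h=a_i$ produces one. Corollary 4.5 gives the first claim.

In the second claim, all $a_i$ and $h_j$ equal $1$, and $\mathrm DV(x^*)=I+BJ$. Each of the three properties is therefore equivalent to $B(x^*)=0$. ∎

The link between (5.1) and quadratic convergence is due to Goyens and Feppon (2026, Section 5.3). The first claim singles out the same normal space for an arbitrary tangent metric.

### 5.3. Normal bundles that always give a gradient

The criterion is a Sylvester equation in $\tilde R$, but it is explicit in $R$. It can therefore be used as a design rule.

**Proposition 5.3.** *For every lift $\tilde R$, the field*

$$d'=-v-(\tilde RH-KW\tilde R)c \tag{5.2}$$

*is a landing field with the same tangent metric and gain as $d$. It is a gradient, and $\tilde R$ satisfies statement 2 of Theorem 4.3 for it. Conversely, if $d$ is a gradient, then it agrees modulo $\mathcal I^2$ with a field of the form (5.2).*

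*Proof.* The field $R'=\tilde R-KW\tilde RH^{-1}$ is a lift, because $JK=0$. Let $P'=I-R'J$. Then $d'$ is the landing field of the metric $P'^\top GP'+J^\top J$. This change of metric preserves $K$, $v$ and $\mathcal I$. By (3.3), it preserves $W$ modulo $\mathcal I$. For $V'=-d'$, equation (3.2) gives

$$\mathrm DV'\,\tilde R\equiv KW\tilde R+R'H=\tilde RH.$$

For the converse, statement 2 of Theorem 4.3 reads $RH\equiv\tilde RH-KW\tilde R$. ∎

The choice $\tilde R=R$ gives $d'=d+Bc$, at the cost of one Hessian-vector product. The correction anticipates the change of $v$ along a Newton step for the constraint. Xiong et al. (2026) use a correction of this kind in their Newton equation on the Stiefel manifold.

### 5.4. First-order penalties are not potentials in general

Fletcher's function $f-\lambda^\top c+\sigma\psi$ has the form

$$\Theta(x,f(x),\nabla f(x))+\sigma\psi(x), \tag{5.3}$$

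where $\Theta$ is smooth and $\Theta(x,s,p)=s$ for $x\in\mathcal M$. We show that no such formula can replace (4.3), and that $\tilde g$ must depend on $f$.

Fix $c$, $g$, $H$ and $x^*\in\mathcal M\cap\mathcal X$, and evaluate all matrices at $x^*$. Choose $\xi\in\mathrm T_{x^*}$ with $g(\xi,\xi)=1$, and a unit vector $w$ with $Hw=hw$. For $a>0$ outside the spectrum of $H$, let

$$f_a(x)=\tfrac12(x-x^*)^\top W_a(x-x^*),\qquad W_a=aP^\top GP+G\xi w^\top J+J^\top w\xi^\top G .$$

**Proposition 5.4.** *The landing field of each $f_a$ is a gradient near $x^*$. However, no metric serves for two values of $a$. For a fixed $\Theta$, the function (5.3) is a potential for at most three values of $a$, even if $\sigma$ and the metric depend on $a$.*

*Proof.* At $x^*$ we have $A=aP$ and $B=\xi w^\top$. So $x^*$ is not resonant, and (4.7) has the unique solution $E=\xi w^\top/(a-h)$. By the proof of Theorem 4.3, every metric for which the field is a gradient has pseudoinverse $\tilde R=R-E$ at $x^*$. This matrix determines $a$.

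Suppose that (5.3) is a potential, and let $\Xi=\tilde G\,\mathrm DV$ be its Hessian at $x^*$. Then $\xi^\top\Xi\tilde Rw=h\,\xi^\top\tilde G\tilde Rw=0$. Also $\xi^\top\Xi\xi=a$, since the potential and $f_a$ agree on $\mathcal M$ and are both critical at $x^*$. Hence

$$\xi^\top\Xi Rw=\xi^\top\Xi Ew=\frac a{a-h}.$$

By the chain rule, the left-hand side is a polynomial $q(a)$ of degree at most two. It does not involve $\sigma$, because $J\xi=0$. The nonzero polynomial $(a-h)q(a)-a$ has at most three roots. ∎

## 6. Local convergence with momentum

Consider the landing method with heavy-ball momentum,

$$x_{k+1}=x_k+\alpha d(x_k)+\beta(x_k-x_{k-1}),\qquad 0\le\beta<1. \tag{6.1}$$

For $\beta=0$, Sun et al. (2024) prove local linear convergence on the Stiefel manifold under a Polyak–Łojasiewicz inequality and for small steps. The next theorem allows arbitrarily degenerate minimizers and resonant gains. Its range of step sizes is the one found by Polyak (1964) for nondegenerate unconstrained problems.

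**Theorem 6.1.** *Let the data be analytic, and let $x^*$ be a local minimizer of (P) at which $J$ has rank $m$. Let $L$ be the largest among the eigenvalues of the Riemannian Hessian and of $H$ at $x^*$. Suppose that*

$$0<\alpha L<2(1+\beta).$$

*If $x_{-1}$ and $x_0$ are close enough to $x^*$, then the sequence (6.1) has finite length and converges to a local minimizer of (P).*

*Proof.* We compare $V$ with a gradient field, construct a discrete energy, and then follow the length argument of Absil et al. (2005).

*Comparison field.* Apply Proposition 5.3 with $\tilde R=R$ and $\mathcal X=\{x^*\}$. The field $V'=V-Bc$ satisfies $\nabla\Phi=\tilde GV'$, with $\Phi$ and $\tilde G$ analytic. By Proposition 5.1, we may assume that $\Phi\ge0$ near $x^*$ and $\Phi(x^*)=0$.

Let $|\cdot|$ be the norm defined by $\tilde G(x^*)=P^\top GP+\sigma J^\top H^{-1}J$. The matrix $\mathrm DV'(x^*)=A+RHJ$ is self-adjoint for this norm, with spectrum in $[0,L]$. Moreover,

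$$V=(I+BH^{-1}J)V'.$$

Since $B$ has tangent range, the operator $BH^{-1}J$ has norm $O(\sigma^{-1/2})$ at $x^*$. Given $\varepsilon>0$, we can thus choose $\sigma$, and then a ball $\mathcal B$ around $x^*$, such that on $\mathcal B$

$$|V-V'|\le\varepsilon|V|,\qquad |\mathrm DV-\mathrm DV'(x^*)|\le\varepsilon,\qquad \tfrac12\tilde G(x^*)\preceq\tilde G\preceq2\tilde G(x^*).$$

*Energy.* Set $s_k=x_k-x_{k-1}$, $t_k=s_k+s_{k+1}$ and $\rho_k=|s_k|+|s_{k+1}|$. Define

$$\mathcal E_k=\Phi(x_k)+\Phi(x_{k-1})+\tfrac12s_k^\top\Big(\tfrac{1+\beta}{\alpha}\tilde G-\nabla^2\Phi\Big)(x_k)\,s_k .$$

Assume for now that $x_{k-1},\dots,x_{k+2}\in\mathcal B$. The iteration reads

$$\tfrac{1+\beta}2(s_{k+1}-s_k)+\tfrac{1-\beta}2t_k=-\alpha V(x_k). \tag{6.2}$$

In particular, $\alpha|V(x_k)|\le\rho_k$. Multiply (6.2) by $t_k^\top\tilde G(x_k)/\alpha$, and expand $\Phi(x_{k+1})-\Phi(x_{k-1})$ to second order at $x_k$. Since $\tilde G$ and $\Phi$ are smooth, the remainders are $O(\rho_k^3)$. After shrinking $\mathcal B$, we obtain

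$$\mathcal E_{k+1}-\mathcal E_k\le-\tfrac{1-\beta}{4\alpha}|t_k|^2+\tfrac{3\varepsilon}{\alpha}\rho_k^2. \tag{6.3}$$

Subtracting two consecutive instances of (6.2) gives

$$t_{k+1}+\beta t_k=\Big(2(1+\beta)I-\alpha\int_0^1\mathrm DV(x_k+\tau s_{k+1})\,d\tau\Big)s_{k+1}.$$

For small $\varepsilon$, the matrix on the right has an inverse bounded in terms of $\alpha$, $\beta$ and $L$ only. Hence $\rho_k+\rho_{k+1}\le C(|t_k|+|t_{k+1}|)$, with $C$ independent of $\varepsilon$ and $\sigma$. Fix $\varepsilon$ small enough. Adding two instances of (6.3) yields

$$\mathcal E_{k+2}\le\mathcal E_k-\gamma\rho_k^2\qquad\text{for some }\gamma>0. \tag{6.4}$$

An expansion at the midpoint gives

$$\mathcal E_k=2\Phi\big(\tfrac{x_k+x_{k-1}}2\big)+s_k^\top\Big(\tfrac{1+\beta}{2\alpha}\tilde G-\tfrac14\nabla^2\Phi\Big)(x_k)\,s_k+O(|s_k|^3).$$

Since $\nabla^2\Phi\preceq L\tilde G$ at $x^*$, we have $\mathcal E_k\ge0$ when $\mathcal B$ is small.

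*Length.* By the inequality of Łojasiewicz (1963), there are $\theta\in[\frac12,1)$ and $C$ such that $\Phi^\theta\le C\|\nabla\Phi\|$ near $x^*$. We also have $\|\nabla\Phi(x_k)\|\le C\rho_k$ and $\mathcal E_k\le2\Phi(x_k)+C\rho_k^2$. Thus $\mathcal E_k^\theta\le C\rho_k$. By (6.4) and concavity,

$$\rho_k\le C\big(\mathcal E_k^{1-\theta}-\mathcal E_{k+2}^{1-\theta}\big). \tag{6.5}$$

Choose a smaller ball $\mathcal B'$ around $x^*$ such that $x_{k-1},x_k\in\mathcal B'$ implies $x_{k+1},x_{k+2}\in\mathcal B$. As long as $x_{-1},\dots,x_k\in\mathcal B'$, summing (6.5) bounds the length up to $x_{k+1}$ by $C(\mathcal E_0^{1-\theta}+\mathcal E_1^{1-\theta})$. This bound tends to zero as $x_{-1},x_0\to x^*$. By induction, the sequence stays in $\mathcal B'$ and has finite length.

Its limit is a zero of $V$, hence a critical point of $\Phi$. The Łojasiewicz inequality gives $\Phi=0$ there. So the limit is a feasible local minimizer of $\Phi$, and therefore of (P). ∎

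The threshold is sharp: if $\alpha L>2(1+\beta)$, the linearization of (6.1) at $x^*$ has an eigenvalue below $-1$.

## 7. Gradient structures for orthogonality constraints

Let $c(X)=\frac12(X^\top X-I_p)\in\mathrm{Sym}(p)$ for $X\in\mathbb R^{N\times p}$. Let $\mathcal X$ be any compact set of full-rank matrices that contains the Stiefel manifold. Up to normalization, the original landing field is $d=-V$ with

$$V(X)=\big(\nabla f(X)X^\top-X\nabla f(X)^\top\big)X+hXc(X),\qquad h>0. \tag{7.1}$$

It has the form (1.1) for the rational metric of Gao et al. (2022), with

$$K[Z]=ZX^\top X-XZ^\top X,\qquad R[S]=X(X^\top X)^{-1}S,\qquad H[S]=h\operatorname{sym}(X^\top XS).$$

Here $H\equiv h\,\mathrm{Id}$ and $W[\xi]=\nabla^2f[\xi]-\xi\lambda$. By Corollary 4.4, the field (7.1) is a gradient as soon as $h$ exceeds the eigenvalues of the Riemannian Hessian at the KKT points. If $f$ is a polynomial, the potential and the metric are rational. For two standard objectives, we can treat all gains.

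### 7.1. Principal component analysis

For $p\ge2$, no KKT point of the following problem is isolated.

**Proposition 7.1.** *Let $f(X)=-\frac12\operatorname{tr}(X^\top CX)$ with $C$ symmetric. For every $h>0$ and all large $\sigma$, the field (7.1) is the gradient of*

$$-\tfrac12\operatorname{tr}\big((X^\top X)^{-1}X^\top CX\big)+\sigma\psi(X)$$

*for a rational metric on $\mathcal X$.*

*Proof.* Let $\Lambda=X^\top CX$ and $[Y,\Lambda]=Y\Lambda-\Lambda Y$. We have $\lambda\equiv-\Lambda$ and $CX\equiv X\Lambda$. Hence

$$W[XY]\equiv X[Y,\Lambda],\qquad K[XY]\equiv X(Y-Y^\top).$$

The bracket with $\Lambda$ maps symmetric matrices to skew-symmetric ones, and conversely. So $B[S]\equiv2X[S,\Lambda]$, while $A[XY]\equiv0$ for skew-symmetric $Y$. Therefore

$$E[S]=-\tfrac2hX(X^\top X)^{-1}[S,\Lambda]$$

satisfies $JE=0$ and (4.2).

To identify the potential, set $\Omega=[c,\Lambda]$ and use $X^\top X=I_p+2c$. Then $\tilde Rc\equiv X(c+\frac2h\Omega)$ modulo $\mathcal C^2$. Modulo $\mathcal I\mathcal C^2$, we find

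$$-\langle\nabla f,\tilde Rc\rangle\equiv\operatorname{tr}\big(\Lambda(c-2c^2)\big)-\tfrac2h\|\Omega\|^2,\qquad \tfrac12\langle\tilde Rc,W[\tilde Rc]\rangle\equiv\tfrac2h\|\Omega\|^2 .$$

Modulo the same ideal, this gives

$$\Phi_0\equiv-\tfrac12\operatorname{tr}\big(\Lambda(I_p-2c+4c^2)\big)\equiv-\tfrac12\operatorname{tr}\big(\Lambda(X^\top X)^{-1}\big).$$

Theorem 4.3 and Remark 4.1 complete the proof. ∎

### 7.2. The Procrustes problem

**Proposition 7.2.** *Let $f(X)=-\langle C,X\rangle$, where $C\in\mathbb R^{N\times p}$ has singular values $\nu_1>\dots>\nu_p>0$. The field (7.1) is a gradient on $\mathcal X$ for a smooth metric if and only if*

$$h\notin\{\nu_i+\nu_j,\ \nu_i-\nu_j:\ i<j\}.$$

*For the excluded gains, it is not a gradient for any continuous metric.*

*Proof.* After a right multiplication by an orthogonal matrix, $C^\top C$ is diagonal. The KKT equations read $C=XD$ with $D=-\lambda$ symmetric. So $D^2=C^\top C$, and $D=\operatorname{diag}(\delta_i)$ with $\delta_i=\pm\nu_i$. Every choice of signs occurs.

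At such a point, $W[\xi]=\xi D$. For skew-symmetric $\Omega$ and for $Z$ with $X^\top Z=0$,

$$A[X\Omega+Z]=X(\Omega D+D\Omega)+ZD,\qquad B[S]=X(SD-DS).$$

The Hessian eigenvalues are $\delta_i+\delta_j$, $i<j$, on the directions $X\Omega$, and $\delta_j$ on the directions $Z$. None is zero.

The matrix $B[S]$ has no component in the directions $Z$. Its component in the direction $(i,j)$ is $(\delta_j-\delta_i)S_{ij}$, and $\delta_j\ne\delta_i$. A coupled resonance therefore occurs exactly when $h=\delta_i+\delta_j$ for some $i<j$. Corollary 4.5 gives the result. ∎
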